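\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bs{x}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On the Limits of Compact Relaxations for a Class of Mixed-Integer Conic Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of Compact Relaxations for Mixed-Integer Conic Sets}
\institute{}
\maketitle

\begin{abstract}
We study relaxations of the mixed-binary conic set defined by $\x\in\cX\subseteq\{0,1\}^n$ and $|y|\le\sqrt{q(\x)}$, where $L^2\le q\le U^2$. Du, Chen and Wei replace $q$ by its concave envelope and bound the resulting error by $\Gamma=(U-L)^2/(4(L+U))$. We show that no semidefinite relaxation of subexponential size has a better worst-case guarantee, even on sets where theirs has linear size: for all fixed $0\le L<U$ and $\epsilon>0$, there are sets $\cX$ and affine functions $q$ for which error $(1-\epsilon)\Gamma$ requires size $2^{\Omega(n)}$. If $\cX$ must be given by precedence constraints, the same error can require second-order conic size $2^{n^{\Omega(1)}}$. If $\cX$ is the whole cube and $q$ is a supermodular quadratic, error $\Gamma/50$ can require semidefinite size $2^{\Omega(n)}$.
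\end{abstract}

\section{Introduction}

This paper concerns the mixed-binary second-order conic (SOC) set
\begin{equation}\label{eq:Z}
\cZ:=\{(\x,y)\in\cX\times\R:\ |y|\le f(\x)\},\qquad f=\sqrt q,
\end{equation}
where $\cX\subseteq\{0,1\}^n$, $0\le L<U$, and $q:\cX\to[L^2,U^2]$. It is the simplest member of the class studied by Du, Chen and Wei \cite{DCW}, which arises in mixed-integer quadratically constrained programming. They show that $\conv(\cZ)$ is obtained by replacing $\cX$ with $\conv(\cX)$ and $f$ with its concave envelope $\hat f$. Since much more is known about envelopes of quadratics than about envelopes of their square roots, they propose the relaxation
\[
\cR(\cZ):=\{(\x,y)\in\conv(\cX)\times\R:\ y^2\le\hat q(\x)\}
\]
and prove \cite[Proposition 1]{DCW} that
\begin{equation}\label{eq:Gamma}
0\le\sqrt{\hat q(\x)}-\hat f(\x)\le\Gamma:=\frac{(U-L)^2}{4(L+U)}.
\end{equation}
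They suggest cutting planes for the square root itself as a direction for future work. We ask how much such cuts can achieve. The bound \eqref{eq:Gamma} is attained already for $n=1$, but there two linear cuts remove the whole error. The question is therefore whether a small formulation of $\hat q$ always allows \emph{some} small relaxation with a better guarantee than $\Gamma$.

Three lines of earlier work are relevant. The first studies concave functions of binary variables, giving strong inequalities in submodular cases \cite{AG} and NP-hardness of exact optimization \cite{AA}. The second studies the removal of vertices from tractable polytopes. Angulo, Ahmed, Dey and Kaibel \cite[Theorem 18]{AADK} hide a hard set between two adjacent layers of the cube, so that the union has a compact hull. Their construction is the closest predecessor of our first example, although their conclusions concern exact optimization and exact linear formulations. The third bounds the size of approximate formulations, both linear \cite{BPR,KMR} and semidefinite \cite{LRS,PP}. Our semidefinite bounds are reductions from the rank bound of Pelleriti and Pokutta \cite{PP}. We know of no earlier size lower bound for improving \eqref{eq:Gamma}.

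In Section \ref{sec:sharp}, we prove that $\Gamma$ is a sharp threshold for all fixed $0\le L<U$. On suitable sets $\cX$ with affine $q$, error $\Gamma$ is achieved with size $O(n)$, while error $(1-\epsilon)\Gamma$ needs semidefinite size $2^{\Omega(n)}$ for every fixed $\epsilon>0$. The order of the exponent is optimal, since $\conv(\cZ)$ has at most $2^{n+1}$ vertices. Computing $\hat f$ to this accuracy is also NP-hard.

In Section \ref{sec:quad}, we turn to sets given by one quadratic constraint. For $\cX=\{0,1\}^n$ and quadratics whose McCormick overestimator is exact, semidefinite relaxations of size $2^{o(n)}$ cannot improve \eqref{eq:Gamma} by a factor of $50$. For SOC relaxations we recover the sharp constant, with a size bound $2^{n^{\Omega(1)}}$. This holds under precedence constraints for all fixed $L<U$, and on the whole cube when $U/L$ is allowed to tend to one.

\medskip
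\noindent\textbf{Notations.} Vectors are set in boldface, $[n]=\{1,\dots,n\}$, and $\bar u$ is the average of the entries of $\bs u$. A \emph{relaxation} of $\cZ$ is a convex set $\cC$ with $\cZ\subseteq\cC\subseteq\conv(\cX)\times\R$, and
\[
\gap(\cC):=\sup\{|y|-\hat f(\x):(\x,y)\in\cC\}.
\]
The \emph{semidefinite size} of $\cC$ is the least $s$ such that $\cC$ is the projection of a set defined by linear equations and a linear matrix inequality (LMI) of order $s$. The \emph{SOC size} is defined likewise with $s$ constraints, each a linear inequality or a three-dimensional SOC constraint. These are LMIs of order at most two, and a $k$-dimensional SOC constraint splits into $O(k)$ of them. Coefficients are arbitrary reals and may depend on $\cZ$. For $\mu\in[0,1]$, put
\[
Q(\mu)=L^2+(U^2-L^2)\mu,\quad \lambda(\mu)=L+(U-L)\mu,\quad \phi=\sqrt Q-\lambda .
\]
Direct calculation gives $\phi(0)=\phi(1)=0$ and, for $0<\mu<1$,
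\begin{equation}\label{eq:phi}
\phi=\frac{(\sqrt Q-L)(U-\sqrt Q)}{L+U}=\frac{(U-L)^2\mu(1-\mu)}{\sqrt Q+\lambda}.
\end{equation}
In particular, $\max\phi=\Gamma$.

\section{A Sharp Lower Bound for $\cZ$}\label{sec:sharp}

When $q$ is affine, $\hat q=q$, and $\cR(\cZ)$ adds one cone to a formulation of $\conv(\cX)$. Even in this case its guarantee cannot be improved.

\begin{theorem}\label{thm:sharp}
Fix $0\le L<U$ and $\epsilon\in(0,1)$. For infinitely many $n$, there are a set $\cX\subseteq\{0,1\}^n$ and an affine function $q:\cX\to[L^2,U^2]$ of $\sum_i x_i$ such that
\begin{enumerate}
\item[(a)] $\conv(\cX)$ has a linear extended formulation with $O(n)$ inequalities, so $\cR(\cZ)$ has SOC size $O(n)$;
\item[(b)] every relaxation with gap at most $(1-\epsilon)\Gamma$ has semidefinite size $2^{\Omega(n)}$.
\end{enumerate}
\end{theorem}

All our size bounds start from the following observation. If an affine function $\ell$ satisfies $\ell\ge f$ on $\cX$, then $\ell\ge\hat f$ on $\conv(\cX)$. Hence
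\begin{equation}\label{eq:valid}
\gap(\cC)\le g\quad\Longrightarrow\quad \ell(\x)+g-y\ge0\ \text{ on }\cC .
\end{equation}
We need three lemmas. The first is the standard factorization theorem.

\begin{lemma}[\cite{GPT,Y}]\label{lem:fact}
Let $\cC$ be the projection of a set defined by linear equations and LMIs of orders $r_1,\dots,r_s$. Let $\bs p^j$ be points of $\cC$, and let $h_i$ be affine functions that are nonnegative on $\cC$. Then
$h_i(\bs p^j)=\beta_i+\sum_{k=1}^s\operatorname{tr}(P_{ik}P'_{jk})$
for some $\beta_i\ge0$ and positive semidefinite matrices $P_{ik},P'_{jk}$ of order $r_k$.
\end{lemma}

The second supplies a hard system of parity equations. Triples $(i_{e1},i_{e2},i_{e3})\in[N]^3$, $e\in[m]$, define a linear map $H:\F^N\to\F^m$ by $(H\bs z)_e=z_{i_{e1}}+z_{i_{e2}}+z_{i_{e3}}$. Let $\Delta(\bs b,\bs z)$ be the fraction of coordinates in which $\bs b$ and $H\bs z$ differ. Part (b) below is a consequence of \cite{PP}. The proof is in Appendix \ref{app}.

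\begin{lemma}\label{lem:xor}
Let $\eta=10^{-3}$. For all large $N$ and $m=10^6N$, there are such a map $H$ and a coset $\mathcal B$ of its image with the following properties.
\begin{enumerate}
\item[(a)] For all $\bs b\in\mathcal B$ and $\bs u\in\{0,1\}^{[N]\times\F}$,
\[
\frac1{4m}\sum_{e=1}^m\ \sum_{\bs\sigma\in\F^3:\ \sigma_1+\sigma_2+\sigma_3=b_e}\ \prod_{k=1}^3u_{i_{ek},\sigma_k}\le\bar u^3+\eta .
\]
Moreover, $\Delta(\bs b,\bs z)\ge1/4$ for all $\bs z\in\F^N$.
\item[(b)] Fix $\theta>0$. Suppose that a convex set $\cC$ contains points $\bs p^{\bs z}$, $\bs z\in\F^N$, and that affine functions $h_{\bs b}$, $\bs b\in\mathcal B$, are nonnegative on $\cC$ and satisfy $h_{\bs b}(\bs p^{\bs z})=\Delta(\bs b,\bs z)-\theta$. Then $\cC$ has semidefinite size $2^{\Omega(N)}$.
\end{enumerate}
\end{lemma}

The third adapts the layered construction of \cite{AADK}. Their layers are equally spaced, whereas we must place the middle layer near the maximizer of $\phi$. Fix integers $0<j<k$ and let $t=j/k$. Define
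\begin{align*}
\iota(s)&=(s,\dots,s,1-s,\dots,1-s)\in\R^{2k}\quad\text{($k$ copies of each)},\\
\mathcal T&=\Big\{\bs v\in\{0,1\}^{2k}:\ \textstyle\sum_iv_i\in\{k-j,\,2k-j\}\Big\}.
\end{align*}
The barycenters of the two layers of $\mathcal T$ lie on the main diagonal, on opposite sides of $\iota(1/2)$. Thus $\iota(1/2)\in\conv(\mathcal T)$. We apply $\iota$ to vectors entry by entry.

Let $\mathcal S\subseteq\{0,1\}^p$ be the solution set of a formula in conjunctive normal form (CNF). Split $n=2kp$ coordinates into $p$ blocks of length $2k$. Let $\mathcal Y$ consist of the vectors with one block in $\mathcal T$ and all other blocks in $\{\iota(0),\iota(1)\}$. Set
\begin{equation}\label{eq:X}
\cX=\iota(\mathcal S)\cup\mathcal Y,\qquad \mu(\x)=t-p+\frac1k\sum_{i=1}^nx_i,\qquad q=Q(\mu(\x)).
\end{equation}
Then $\mu=t$ on $\iota(\mathcal S)$ and $\mu\in\{0,1\}$ on $\mathcal Y$. Consequently,
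\begin{equation}\label{eq:levels}
f=\lambda(\mu)\ \text{ on }\mathcal Y,\qquad f=\lambda(\mu)+\phi(t)\ \text{ on }\iota(\mathcal S).
\end{equation}

\begin{lemma}\label{lem:hull}
For fixed $k$ and a formula with $m'$ clauses, the set $\conv(\cX)$ from \eqref{eq:X} has a linear extended formulation with $O(p+m')$ inequalities, computable in polynomial time.
\end{lemma}

\begin{proof}
Write each block as a convex combination of $\iota(0)$, $\iota(1)$ and the members of $\mathcal T$. Require that the multipliers of members of $\mathcal T$, summed over all blocks, equal one. Each multiplier occurs in one block equation and possibly in this last equation, so the system is totally unimodular. It therefore describes $\conv(\mathcal Y)$, using $O(p)$ inequalities.

Let $\mathcal P\subseteq[0,1]^p$ be the polytope in which the distinct literals of each clause sum to at least one. By Balas's formulation for unions of polytopes \cite{Balas}, it suffices to show that $\conv(\cX)=\conv(\iota(\mathcal P)\cup\mathcal Y)$. As $\mathcal S\subseteq\mathcal P$, we need only show that no linear function $c$ is larger at a point of $\iota(\mathcal P)$ than its maximum over $\cX$.

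On $[0,1]^p$ we can write
\[
c(\iota(\bs s))=c^*-\sum_i a_i|s_i-s_i^*|
\]
with $a_i\ge0$ and $\bs s^*$ binary. If $\bs s^*\in\mathcal S$, the value $c^*$ is attained on $\cX$. Otherwise $\bs s^*$ violates a clause, so $\|\bs s-\bs s^*\|_1\ge1$ on $\mathcal P$, and $c\le c^*-\min_ia_i$ on $\iota(\mathcal P)$. Now change a coordinate of $\bs s^*$ with the least $a_i$ to $1/2$. The image of this point under $\iota$ lies in $\conv(\mathcal Y)$ and has value $c^*-\frac12\min_ia_i$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:sharp}]
Choose $t=j/k$ with $\phi(t)\ge(1-\epsilon/2)\Gamma$. Take $H$ and $\mathcal B$ from Lemma \ref{lem:xor}, and apply \eqref{eq:X} to $\mathcal S=\{(\bs z,H\bs z):\bs z\in\F^N\}$. This set is described by at most $8m$ clauses in $N+m$ variables. Thus $n=\Theta(N)$, and Lemma \ref{lem:hull} gives (a).

Let $x_{(e)}$ be the first variable in the block of $(H\bs z)_e$. For $\bs b\in\mathcal B$, the affine function
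\[
D_{\bs b}(\x)=\frac1m\Big(\sum_{e:b_e=0}x_{(e)}+\sum_{e:b_e=1}(1-x_{(e)})\Big)
\]
is nonnegative on the cube and equals $\Delta(\bs b,\bs z)\ge1/4$ at $\iota(\bs z,H\bs z)$. By \eqref{eq:levels}, $f\le\lambda(\mu)+4\Gamma D_{\bs b}$ on $\cX$. If $\gap(\cC)\le(1-\epsilon)\Gamma$, then \eqref{eq:valid} shows that
\[
h_{\bs b}(\x,y)=D_{\bs b}(\x)+\frac{\lambda(\mu(\x))+(1-\epsilon)\Gamma-y}{4\Gamma}
\]
is nonnegative on $\cC$. The point $\bs p^{\bs z}=(\iota(\bs z,H\bs z),\,\lambda(t)+(1-\epsilon/2)\Gamma)$ belongs to $\cZ$, and $h_{\bs b}(\bs p^{\bs z})=\Delta(\bs b,\bs z)-\epsilon/8$. Lemma \ref{lem:xor}(b) gives (b). \qed
\end{proof}

Size bounds do not exclude an exponential family of efficiently separable cuts. The next statement covers that possibility.

\begin{corollary}\label{cor:np}
Fix rational $0\le L<U$ and $\epsilon\in(0,1)$. Given a linear extended formulation of $\conv(\cX)$ for some $\cX\subseteq\{0,1\}^n$, an affine $q:\cX\to[L^2,U^2]$, and $\x\in\conv(\cX)$, it is NP-hard to compute a number in $[\hat f(\x),\hat f(\x)+(1-\epsilon)\Gamma]$.
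\end{corollary}

\begin{proof}
Apply \eqref{eq:X}, with $t$ as above, to an instance of the NP-complete problem Not-All-Equal 3-SAT \cite{Schaefer}, written in CNF. Let $\x=\frac12\bs 1\in\conv(\mathcal Y)$. If $\mathcal S=\emptyset$, then $\hat f(\x)=\lambda(t)$ by \eqref{eq:levels}. If $\bs s\in\mathcal S$, then also $\bs1-\bs s\in\mathcal S$, and $\x$ is the midpoint of their images. In that case $\hat f(\x)\ge\lambda(t)+(1-\epsilon/2)\Gamma$. \qed
\end{proof}

\begin{example}
Let $L=0$ and $U=1$, so that $\Gamma=\phi(1/4)=1/4$. Take $j=1$ and $k=4$. Then $\mathcal T$ consists of the $8$-bit vectors of weight $3$ or $7$. At $\x=\frac12\bs1$ we have $\sqrt{\hat q(\x)}=1/2$, and \eqref{eq:Gamma} places $\hat f(\x)$ in $[1/4,1/2]$. In the reduction above $\hat f(\x)$ is always an endpoint of this interval, and deciding which one is NP-hard. \hfill$\blacksquare$
\end{example}

\section{Lower Bounds for a Single Quadratic Constraint}\label{sec:quad}

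The set $\cX$ in Theorem \ref{thm:sharp} was built for the purpose. We now consider more familiar sets. A multilinear quadratic is \emph{supermodular} if all its products $x_ix_j$ have nonnegative coefficients. Its concave envelope over $\{0,1\}^n$ is obtained by replacing each product with its McCormick bound $\min\{x_i,x_j\}$, because rounding all coordinates at one uniform random threshold attains these bounds simultaneously. The next result shows that the square root remains hard in this case. The passage from parity equations to products of literals follows Feige \cite{Feige}.

\begin{theorem}\label{thm:cube}
Let $0\le L<U$. For infinitely many $n$, there is a supermodular quadratic $q:\{0,1\}^n\to[L^2,U^2]$ with $O(n)$ terms such that, for $\cX=\{0,1\}^n$, every relaxation of $\cZ$ with gap at most $\Gamma/50$ has semidefinite size $2^{\Omega(n)}$. The implied constants are absolute, and $\cR(\cZ)$ has SOC size $O(n)$.
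\end{theorem}

\begin{proof}
Take the system of Lemma \ref{lem:xor}. Let $\x=(\bs u,\bs w)$, where $\bs u$ is indexed by $[N]\times\F$ and $\bs w$ by $[m]\times\F^3$. Put $W=U-L$ and define
\begin{gather*}
P(\x)=\frac1{4m}\sum_{e,\bs\sigma}w_{e,\bs\sigma}\Big(\sum_{k=1}^3u_{i_{ek},\sigma_k}-2\Big),\qquad
r(\mu)=2\mu^2-\frac54\mu+\frac14,\\
\ell(\mu)=\frac{L+U}2+\frac W3\mu,\qquad
q(\x)=\ell(\bar u)^2+\frac{W^2}{18}\big(P(\x)-r(\bar u)\big).
\end{gather*}
The terms in $\bar u^2$ cancel, so $q$ is supermodular and has $O(n)$ terms. Note that $-4\le P\le2$, and that $r(\mu)-\mu^3=(\mu-\frac12)^2(1-\mu)\ge0$ on $[0,1]$. Hence $q\le(U-W/6)^2+W^2/9\le U^2$.

In the other direction, $q\ge\ell(\bar u)^2-\frac{W^2}{18}(4+r(\bar u))$. This bound is affine in $\bar u$, and its values at $0$ and $1$ are
\[
(L+W/2)^2-\tfrac{17}{72}W^2\ge L^2,\qquad (L+5W/6)^2-\tfrac5{18}W^2\ge L^2 .
\]
So $q$ has the required range.

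For $\bs b\in\mathcal B$, let $D_{\bs b}(\x)$ be $1/m$ times the sum of the $w_{e,\bs\sigma}$ with $\sigma_1+\sigma_2+\sigma_3\ne b_e$. At binary points, $w(u_1+u_2+u_3-2)$ is at most $u_1u_2u_3$ and at most $w$. Lemma \ref{lem:xor}(a) therefore gives $P\le r(\bar u)+\eta+D_{\bs b}/4$. Since $2\ell\ge L+U$, we obtain
\[
f\le\sqrt{\ell(\bar u)^2+\tfrac{W^2}{72}(D_{\bs b}+4\eta)}\le\ell(\bar u)+\frac\Gamma{18}(D_{\bs b}+4\eta).
\]
If $\gap(\cC)\le\Gamma/50$, then by \eqref{eq:valid} the function
\[
h_{\bs b}(\x,y)=D_{\bs b}(\x)+4\eta+\frac{18}\Gamma\Big(\ell(\bar u)+\frac\Gamma{50}-y\Big)
\]
is nonnegative on $\cC$.

For $\bs z\in\F^N$, define $\x^{\bs z}$ by setting $u_{i,\sigma}=1$ exactly when $\sigma=z_i$, and $w_{e,\bs\sigma}=1$ exactly when $\bs\sigma=(z_{i_{e1}},z_{i_{e2}},z_{i_{e3}})$. At this point $\bar u=1/2$, $P=1/4$ and $D_{\bs b}=\Delta(\bs b,\bs z)$. Thus $q(\x^{\bs z})=\ell_0^2+W^2/144$, where $\ell_0=\ell(1/2)\le\frac23(L+U)$. As $\Gamma\le W/4$,
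\[
\Big(\ell_0+\frac\Gamma{49}\Big)^2\le\ell_0^2+\frac{W^2}{147}+\frac{W^2}{196^2}\le q(\x^{\bs z}).
\]
Hence $\bs p^{\bs z}=(\x^{\bs z},\ell_0+\Gamma/49)\in\cZ$, and $h_{\bs b}(\bs p^{\bs z})=\Delta(\bs b,\bs z)-\theta$ with $\theta=18/2450-4\eta>0$. Lemma \ref{lem:xor}(b) completes the proof. \qed
\end{proof}

For SOC relaxations, the sharp constant persists under precedence constraints $x_i\le x_j$. These are totally unimodular, so for affine $q$ the set $\cR(\cZ)$ is simply the continuous relaxation.

\begin{theorem}\label{thm:prec}
Fix $0\le L<U$ and $\epsilon\in(0,1)$. There is $\gamma>0$ such that, for infinitely many $n$, the following holds for some $\cX\subseteq\{0,1\}^n$ defined by $O(n)$ precedence constraints and some affine $q:\{0,1\}^n\to[L^2,U^2]$. Every relaxation of $\cZ$ with gap at most $(1-\epsilon)\Gamma$ has SOC size at least $2^{n^\gamma}$.
\end{theorem}

This set is also given by a single quadratic constraint. Let $\pi(\x)=\sum x_i(1-x_j)$, summed over the constraints $x_i\le x_j$, count the violated ones. Then $\cZ=\{(\x,y)\in\{0,1\}^n\times\R:y^2\le q(\x)-2U^2\pi(\x)\}$.

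The proof rests on the fact that small SOC formulations cannot certify that all balanced cuts of a graph are large. Braun, Pokutta and Roy \cite{BPR} prove a linear programming bound of this kind for specially chosen demands. We need balance to be measured with one fixed set of vertex weights, since $q$ is fixed before the graph is chosen. Appendix \ref{app} proves the following statement directly. For weights $\bs c$ on the unordered pairs of $[p]$ and $\bs\xi\in\{0,1\}^p$, write $\bs c(\bs\xi)=\sum_{i<j}c_{ij}|\xi_i-\xi_j|$.

\begin{proposition}\label{prop:cut}
For every $\theta\in(0,1)$ there is $\gamma'>0$ such that, for infinitely many $p$, some family $\mathcal G$ of weights with entries in $[0,1]$ has the following properties.
\begin{enumerate}
\item[(a)] $\bs c(\bs\xi)\ge\bar\xi(1-\bar\xi)$ for all $\bs c\in\mathcal G$ and $\bs\xi\in\{0,1\}^p$.
\item[(b)] Call $\bs\xi$ balanced if $|\bar\xi-\frac12|\le\theta$, and let $\theta'\ge\theta$. Suppose that a convex set $\cC$ contains a point $\bs p^{\bs\xi}$ for each balanced $\bs\xi$, and that affine functions $h_{\bs c}$, $\bs c\in\mathcal G$, are nonnegative on $\cC$ and satisfy $h_{\bs c}(\bs p^{\bs\xi})=\bs c(\bs\xi)-\theta'$. Then $\cC$ has SOC size at least $2^{p^{\gamma'}}$.
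\end{enumerate}
\end{proposition}

\begin{proof}[of Theorem \ref{thm:prec}]
Choose $k$ and $g:\{0,1\}^k\to\{0,1\}$ whose mean $t$ satisfies $\phi(t)>(1-\epsilon/2)\Gamma$. Since $\phi$ is continuous and vanishes at $0$ and $1$, there is $K\ge1$ with
\[
\phi(\mu)\le K\Gamma\mu(1-\mu)+\epsilon\Gamma/4\quad\text{on }[0,1].
\]
Let $\theta'=\epsilon/(4Kk)$. Take $0<\theta\le\theta'$ so small that $\phi\ge(1-\epsilon/2)\Gamma$ on $[t-k\theta,t+k\theta]$, and let $p$ and $\mathcal G$ be given by Proposition \ref{prop:cut}.

Introduce a variable $u_I$ for each $I\in[p]^k$. For each pair $e=\{I,I'\}$ differing in exactly one position, introduce variables $w_e^-,w_e^+$ and the four constraints
\[
w^-_e\le u_I\le w^+_e,\qquad w^-_e\le u_{I'}\le w^+_e .
\]
This defines $\cX$, with $n\le(k+1)p^{k+1}$. Set $q=Q(\bar u)$. Let $i(e),j(e)$ be the two entries at the position where $I$ and $I'$ differ, and put
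\[
D_{\bs c}(\x)=p^{1-k}\sum_ec_{i(e)j(e)}(w^+_e-w^-_e).
\]
By the Efron--Stein inequality, the variance $\bar u(1-\bar u)$ of $\bs u$ is at most $p^{1-k}$ times the sum of its variances on the axis-parallel lines of $[p]^k$. On $\cX$ we have $w_e^+-w_e^-\ge|u_I-u_{I'}|$. Applying Proposition \ref{prop:cut}(a) to each line gives $\bar u(1-\bar u)\le D_{\bs c}$. Thus $f\le\lambda(\bar u)+K\Gamma D_{\bs c}+\epsilon\Gamma/4$ on $\cX$. If $\gap(\cC)\le(1-\epsilon)\Gamma$, then
\[
h_{\bs c}(\x,y)=\frac{D_{\bs c}(\x)}k+\frac{\lambda(\bar u)+(1-3\epsilon/4)\Gamma-y}{Kk\Gamma}
\]
is nonnegative on $\cC$.

For balanced $\bs\xi$, let $u_I=g(\xi_{I_1},\dots,\xi_{I_k})$. Set $(w_e^-,w_e^+)=(0,1)$ if $\xi_{i(e)}\ne\xi_{j(e)}$, and $w_e^\pm=u_I=u_{I'}$ otherwise. The resulting point $\x^{\bs\xi}$ lies in $\cX$ and has $D_{\bs c}=k\,\bs c(\bs\xi)$. Its average $\bar u$ is the mean of $g$ on independent bits of mean $\bar\xi$, so $|\bar u-t|\le k\theta$. Hence $\bs p^{\bs\xi}=(\x^{\bs\xi},\lambda(\bar u)+(1-\epsilon/2)\Gamma)\in\cZ$, and $h_{\bs c}(\bs p^{\bs\xi})=\bs c(\bs\xi)-\theta'$. Proposition \ref{prop:cut}(b) gives the claim for any $\gamma<\gamma'/(k+1)$. \qed
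\end{proof}

When $U/L$ is close to one, $\Gamma$ is of second order in $U-L$. The precedence constraints can then be moved into $q$ with almost no effect on its range.

\begin{corollary}\label{cor:cube}
For every $\epsilon\in(0,1)$ there is $\gamma>0$ such that, for infinitely many $n$, the following holds for $U=1$, some $L=L_n<1$ with $L_n\to1$, and some supermodular quadratic $q:\{0,1\}^n\to[L^2,U^2]$ with $O(n)$ terms. For $\cX=\{0,1\}^n$, every relaxation of $\cZ$ with gap at most $(1-\epsilon)\Gamma$ has SOC size at least $2^{n^\gamma}$.
\end{corollary}

\begin{proof}
Use the variables, the functions $D_{\bs c}$ and the points $\x^{\bs\xi}$ above, with $k=1$, $g$ the identity, and $\theta=\epsilon/16$. Let $\delta=p^{-3}$, and let $Q_0,\lambda_0,\phi_0$ be the functions $Q,\lambda,\phi$ for the interval $[1-\delta,1]$. By \eqref{eq:phi},
\[
\tfrac12\delta^2\mu(1-\mu)\le\phi_0(\mu)\le\delta^2\mu(1-\mu).
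\]
Define the supermodular quadratic $q=Q_0(\bar u)-2\delta^2\pi(\x)$. Since $\pi\le2p^2$, we may take $L^2=(1-\delta)^2-4p^2\delta^2$. Then $\Gamma=(1+o(1))\delta^2/8$.

At any binary point, $w_e^+-w_e^-$ is at least $|u_I-u_{I'}|$ minus the number of violated constraints of $e$. As $c_{ij}\le1$, this gives $D_{\bs c}\ge\bar u(1-\bar u)-\pi$. Hence, on the whole cube,
\[
f\le\sqrt{Q_0(\bar u)}-\delta^2\pi\le\lambda_0(\bar u)+\delta^2D_{\bs c}.
\]
So $h_{\bs c}=D_{\bs c}+\delta^{-2}(\lambda_0(\bar u)+(1-\epsilon)\Gamma-y)$ is nonnegative on every relaxation with gap at most $(1-\epsilon)\Gamma$. For balanced $\bs\xi$ we have $\pi(\x^{\bs\xi})=0$, so $(\x^{\bs\xi},\lambda_0(\bar\xi)+\delta^2(1-4\theta^2)/8)\in\cZ$. At this point $h_{\bs c}=\bs c(\bs\xi)-\theta'$, where
\[
\theta'=\frac{1-4\theta^2}8-\frac{(1-\epsilon)\Gamma}{\delta^2}=2\theta-\frac{\theta^2}2+o(1)\ge\theta
\]
for large $p$. Apply Proposition \ref{prop:cut}(b). \qed
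\end{proof}

\section{Conclusions}

A linear-size description of $\hat q$ does not in general allow a semidefinite relaxation of subexponential size to improve \eqref{eq:Gamma} by any constant factor. For polynomial-size SOC relaxations, the constant in \eqref{eq:Gamma} cannot be lowered uniformly in $L$ and $U$, even for supermodular quadratics on the cube. These are worst-case statements, and cuts for the square root may still help on particular instances. For supermodular quadratics on the cube with a fixed ratio $L/U$, we have shown only that the best guarantee of polynomial size lies between $\Gamma/50$ and $\Gamma$. Its exact value remains open.

\appendix
\section{Omitted Proofs}\label{app}

We use the following result of Pelleriti and Pokutta \cite[Main Theorem 1 and Example 1.2]{PP}. A finite family of binary strings is \emph{$2d$-wise uniform} if a uniformly chosen member is uniform on every set of at most $2d$ coordinates. Take two such families of strings of length $m$, with $d\ge1$, and let $\theta>0$. Suppose that the matrix with entries $(\text{Hamming distance})/m-\theta$ can be written as $\operatorname{tr}(P_iP'_j)$ with positive semidefinite matrices of order $r$. Then
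\begin{equation}\label{eq:PP}
c_2r^2\ge\theta\exp(c_1d\theta^{3/2}),
\end{equation}
where $c_1,c_2>0$ are absolute constants.

\begin{proof}[of Lemma \ref{lem:xor}]
Choose all indices $i_{ek}$ and a vector $\bs b^0\in\F^m$ independently and uniformly, and let $\mathcal B=\bs b^0+\operatorname{im}H$. For fixed $\bs u$ and $\bs b=\bs b^0$, the left-hand side in (a) is an average of $m$ independent variables in $[0,1]$ with mean $\bar u^3$. By Hoeffding's inequality, the bound fails for some $\bs u$ with probability at most $4^Ne^{-2\eta^2m}=o(1)$. Adding $H\bs z$ to $\bs b^0$ amounts to replacing $u_{i,\sigma}$ by $u_{i,\sigma+z_i}$, so the bound extends to $\mathcal B$. Taking $u_{i,\sigma}=1$ exactly when $\sigma=z_i$ gives $(1-\Delta(\bs b,\bs z))/4\le1/8+\eta$, and hence $\Delta(\bs b,\bs z)\ge1/4$.

A given set of $k$ rows of $H$ sums to zero only if its $3k$ indices can be split into equal pairs. This has probability at most $(3k/N)^{3k/2}$. The expected number of such sets is therefore at most
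\[
(em/k)^k(3k/N)^{3k/2}\le\big(15\cdot10^6\sqrt{k/N}\big)^k .
\]
For $1\le k\le\kappa N$, where $\kappa=(3\cdot10^7)^{-2}$, this is at most $2^{-k}$, and it tends to zero for each fixed $k$. So with probability $1-o(1)$, any at most $\kappa N$ rows are linearly independent. Then $(H\bs z)_{\bs z}$ and $(\bs b^0+H\bs z)_{\bs z}$ are $2d$-wise uniform for $d=\lfloor\kappa N/2\rfloor$. If $\cC$ has semidefinite size $s$, Lemma \ref{lem:fact} factors the matrix $\Delta(\bs b,\bs z)-\theta$ with order $s+1$. Now \eqref{eq:PP} gives (b). \qed
\end{proof}

The next proof follows the general plan of \cite{BR,KMR}: locally consistent distributions yield a functional that is negative on the slack matrix and almost nonnegative on rectangles. The local distributions are of the type introduced in \cite{CMM}, and we verify their existence with the Ihara--Bass identity, as used in \cite{FM}. The partition in Step 4 is that of \cite{GPW}. Hypercontractivity is used there in the manner of \cite{FMW,GKKRW}. Step 5 is a matrix version of the polyhedral approximation of cones \cite{BN}.

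\begin{proof}[of Proposition \ref{prop:cut}]
By \cite{LPS}, for infinitely many $N$ there is a $6$-regular graph $G=(V,E)$ on $N$ vertices with girth at least $\frac23\log_5N$, in which all adjacency eigenvalues but the largest have absolute value at most $2\sqrt5<\frac34\cdot6$. Choose $\rho\in(0,1)$ with $17(1-\frac2\pi\arcsin\rho^2)\le\theta/4$, and set
\[
\gamma_0=\min\Big\{\frac1{20},\frac{\ln(1/\rho)}{100}\Big\},\quad d=\lfloor N^{\gamma_0}\rfloor,\quad R=\Big\lfloor\frac{\ln N}{10}\Big\rfloor,\quad p=N^2 .
\]
We take $N$ large in terms of $\theta$. The girth exceeds $2R$, and a ball of radius $2R$ has at most $7^{2R}\le\sqrt N$ vertices.

\medskip\noindent\emph{Step 1: the weights.}
Let $\Omega=V\times\{\pm1\}$, and write $(v,\sigma)\sim(v',\sigma')$ if $vv'\in E$ and $\sigma\ne\sigma'$. This graph has $6N$ edges, and its second largest normalized eigenvalue is at most $3/4$. For $\bs a\in\Omega^p$, with $a_i=(v_i,\sigma_i)$, let $c^{\bs a}_{ij}=22/N^3$ if $a_i\sim a_j$, and $c^{\bs a}_{ij}=0$ otherwise. Call $\bs a$ \emph{regular} if every $\omega\in\Omega$ occurs in it between $N/4$ and $N$ times, and let $\mathcal G=\{\bs c^{\bs a}:\bs a\text{ regular}\}$. We have $\bs c^{\bs a}(\bs\xi)\le11N$ always, and $\bs c^{\bs a}(\bs\xi)\le132$ for regular $\bs a$.

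For regular $\bs a$, let $\psi_\omega$ be the average of $\bs\xi$ over $\{i:a_i=\omega\}$. The variance of $\psi_\omega$ is at most $\bar\psi(1-\bar\psi)$, so the average of $\psi_\omega\psi_{\omega'}$ over the edges is at most $\bar\psi^2+\frac34\bar\psi(1-\bar\psi)$. Also $\bar\xi\le2\bar\psi$ and $1-\bar\xi\le2(1-\bar\psi)$. Summing over the edges gives
\[
\bs c^{\bs a}(\bs\xi)\ge\frac{22}{N^3}\cdot\frac{N^2}{16}\sum_{\omega\sim\omega'}(\psi_\omega+\psi_{\omega'}-2\psi_\omega\psi_{\omega'})\ge\frac{66}{16}\bar\psi(1-\bar\psi)\ge\bar\xi(1-\bar\xi).
\]
This proves (a).

\medskip\noindent\emph{Step 2: local distributions.}
Define a matrix $K$ on $V$ by $K_{vv}=1$, by $K_{uv}=\rho(-\rho)^{\dist(u,v)}$ if $1\le\dist(u,v)\le R$, and by $K_{uv}=0$ otherwise. We claim that its principal submatrix $K_S$ is positive semidefinite whenever $|S|\le d$.

Let $G_S$ consist of $S$ and the shortest paths between members of $S$ at distance at most $R$. It has at most $d^2R\le\rho^{-R/4}$ vertices, by the choice of $\gamma_0$. Let $D$ be its degree matrix, and let $A_j$ count its non-backtracking walks of length $j$. By the girth bound, such a walk of length at most $R$ is determined by its endpoints. For $j>R$, cutting a walk into $\lceil j/R\rceil\le2j/R$ segments shows that the row sums of $A_j$ are at most $\rho^{-j/2}$. Hence $Y(\tau)=\sum_{j\ge0}\tau^jA_j$ converges uniformly for $|\tau|\le\rho$, and the terms with $j>R$ have total operator norm $o(1)$, uniformly in $S$.

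The recurrences $A_1^2=A_2+D$ and $A_jA_1=A_{j+1}+A_{j-1}(D-I)$, $j\ge2$, give
\[
Y(\tau)\big(I-\tau A_1+\tau^2(D-I)\big)=(1-\tau^2)I .
\]
So the symmetric matrix $Y(\tau)$ is nonsingular on $[-\rho,0]$. As $Y(0)=I$, continuity gives $Y(-\rho)\succ0$. The claim follows from
\[
K_S=(1-\rho)I+\rho\Big(\sum_{j\le R}(-\rho)^jA_j\Big)_S\succeq(1-\rho-o(1))I .
\]

For $|S|\le d$, let $(z_v)_{v\in S}$ be the signs of a centered Gaussian vector with covariance $K_S$. These distributions have consistent marginals. On an edge, $\E z_uz_v=-\frac2\pi\arcsin\rho^2$. If $v$ is at distance more than $R$ from the rest of $S$, then $z_v$ is unbiased and independent of the other signs.

\medskip\noindent\emph{Step 3: the functional.}
From now on we encode $\bs\xi$ by signs, so that a pair is cut when $(1-\xi_i\xi_j)/2=1$. Write $\xi^T=\prod_{i\in T}\xi_i$, and similarly $\sigma^T$. For $|T|\le d$, let $\chi_T(\bs v)=\E\prod_{i\in T}z_{v_i}$. With $\bs a$ and $\bs\xi$ independent and uniform, define
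\[
\cL(F)=\E[F(\bs a,\bs\xi)\Lambda(\bs a,\bs\xi)],\qquad
\Lambda=\sum_{T\subseteq[p],\,|T|\le d}\sigma^T\xi^T\chi_T(\bs v).
\]
Then $\cL(1)=1$ and $|\Lambda|\le(p+1)^d$. For the pair $\{i,j\}$ in $\bs c^{\bs a}(\bs\xi)$, only $T=\emptyset$ and $T=\{i,j\}$ survive averaging over $\bs\xi$. Since $\Pr[a_i\sim a_j]=3/N$,
\[
\cL\big(\bs c^{\bs a}(\bs\xi)\big)=\binom p2\frac{22}{N^3}\cdot\frac3{2N}\Big(1-\frac2\pi\arcsin\rho^2\Big)\le\frac\theta4 .
\]
Let $F^*=\bs c^{\bs a}(\bs\xi)-\theta/2$ when $\bs a$ is regular and $\bs\xi$ is balanced, and $F^*=0$ otherwise. By Chernoff bounds, the second case has probability $e^{-\Omega(N)}$. Therefore
\begin{equation}\label{eq:neg}
\cL(F^*)\le-\theta/4+11N(p+1)^de^{-\Omega(N)}\le-\theta/5 .
\end{equation}

\medskip\noindent\emph{Step 4: rectangles.}
We prove that, for all $A\subseteq\Omega^p$ and $B\subseteq\{\pm1\}^p$,
\begin{equation}\label{eq:rect}
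\cL(1_{A\times B})\ge-7\cdot2^{-d}.
\end{equation}
Let $r=d^2$. We remove pieces from $A$ while the remaining set $A^\circ$ has probability at least $2^{-r}$. Choose an inclusion-maximal $J\subseteq[p]$, possibly empty, for which some $\bs\omega\in\Omega^J$ satisfies $\Pr[\bs a_J=\bs\omega\mid A^\circ]\ge(8/|\Omega|)^{|J|}$. Remove $A'=\{\bs a\in A^\circ:\bs a_J=\bs\omega\}$. Maximality implies
\begin{equation}\label{eq:spread}
\Pr[\bs a_T=\bs\omega'\mid A']\le(8/|\Omega|)^{|T|}\quad\text{for }T\subseteq[p]\setminus J,\ \bs\omega'\in\Omega^T .
\end{equation}
The density $\alpha=|\Omega|^{|J|}\Pr[A']$ satisfies $1\ge\alpha\ge8^{|J|}\Pr[A^\circ]\ge2^{-r}$. The pieces with $|J|=j$ all lie in the set $A^\circ$ from which the first of them is removed, so their total probability is at most $8^{-j}$. The final remainder contributes at least $-2^{-r}(p+1)^d\ge-2^{-d}$ to \eqref{eq:rect}.

Fix a piece $A'$, and thus $\bs a_J$. Fix also $\bs\xi_J$. Let $b$ be the indicator of $B$ as a function of the remaining $\xi_i$, with mean $\beta$. For each choice $\bs v$ of the remaining $v_i$, let $f_{\bs v}$ be the indicator of $A'$ as a function of the remaining signs $\sigma_i$. Its mean $\alpha_{\bs v}$ satisfies $\E\alpha_{\bs v}=\alpha$. In this step, hats denote Fourier coefficients. The value $\cL(1_{A'\times B})$ is $|\Omega|^{-|J|}$ times the average over $\bs\xi_J$ of
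\[
\Phi=\sum_{\substack{I\subseteq J,\ T\subseteq[p]\setminus J\\|I|+|T|\le d}}\sigma^I\xi^I\,\widehat b(T)\,\E_{\bs v}\big[\widehat f_{\bs v}(T)\chi_{I\cup T}(\bs v)\big].
\]
Let $e_{I,T}(\bs v)$ indicate that each $v_i$, $i\in T$, is within distance $R$ of some $v_{i'}$ with $i'\in(I\cup T)\setminus\{i\}$. By Step 2, $|\chi_{I\cup T}|\le e_{I,T}$. The main estimate is that, for $j\ge0$ and $|I|+j\le d$,
\begin{equation}\label{eq:level}
\Sigma_{I,j}:=\sum_{|T|=j}|\widehat b(T)|\,\E_{\bs v}\big[|\widehat f_{\bs v}(T)|\,e_{I,T}\big]\le2^{-j}\alpha(\beta+2^{-r}).
\end{equation}

This is clear for $j=0$, so let $j\ge1$. Call $i\in T$ \emph{old} if $v_i$ is within distance $2R$ of some $v_{i'}$ with $i'\in I$, or with $i'\in T$ and $i'<i$. Suppose that $e_{I,T}=1$. Each index that is not old has a later partner in $T$ within distance $R$, and that partner is old. Two indices that are not old cannot share a partner. Hence at least $j/2$ indices are old. For uniform $\bs v$, each index is old with probability at most $d/\sqrt N$, given the earlier ones. So $\E e_{I,T}\le2^j(d/\sqrt N)^{j/2}$. By \eqref{eq:spread}, conditioning on $A'$ increases this by a factor of at most $8^j$. Therefore
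\begin{equation}\label{eq:close}
\E_{\bs v}[(\alpha_{\bs v}+\alpha)e_{I,T}]\le2\alpha\,16^j(d/\sqrt N)^{j/2}.
\end{equation}

For a $0/1$-valued function $F$ with mean $\nu$, the $(r/(r-1),2)$-hypercontractive inequality \cite[Chapter 9]{OD} gives
\begin{equation}\label{eq:hyper}
\Big(\sum_{|T|=j}\widehat F(T)^2\Big)^{1/2}\le(r-1)^{j/2}\nu^{1-1/r}\le2r^{j/2}(\nu+2^{-r}).
\end{equation}
The last step follows by treating $\nu\ge2^{-r}$ and $\nu<2^{-r}$ separately. We apply Cauchy--Schwarz over $T$, then \eqref{eq:hyper} to $f_{\bs v}$ together with $2^{-r}\le\alpha$, then Cauchy--Schwarz over $\bs v$, and finally \eqref{eq:close} and \eqref{eq:hyper} for $b$:
\begin{align*}
\Sigma_{I,j}&\le2r^{j/2}\,\E_{\bs v}\Big[(\alpha_{\bs v}+\alpha)\Big(\sum_{|T|=j}\widehat b(T)^2e_{I,T}\Big)^{1/2}\Big]\\
&\le2r^{j/2}(2\alpha)^{1/2}\Big(\sum_{|T|=j}\widehat b(T)^2\,\E_{\bs v}[(\alpha_{\bs v}+\alpha)e_{I,T}]\Big)^{1/2}\\
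&\le8\alpha(\beta+2^{-r})\big(4d^{9/4}N^{-1/8}\big)^j .
\end{align*}
Since $d\le N^{1/20}$, the base of the last power tends to zero. This proves \eqref{eq:level}.

We now split $\Phi$ in two parts. By \eqref{eq:level}, the terms with $|T|>d-|J|$ have total absolute value at most $2^{|J|}\cdot2^{|J|-d}\cdot2\alpha$. If $|J|>d$, there are no other terms. Otherwise, for $|T|\le d-|J|$ every $I\subseteq J$ occurs, and
\[
\sum_{I\subseteq J}\sigma^I\xi^I\chi_{I\cup T}=\E\Big[\Pi\prod_{i\in T}z_{v_i}\Big],\qquad \Pi:=\prod_{i\in J}(1+\sigma_i\xi_iz_{v_i})\in[0,2^{|J|}].
\]
This expectation equals $\E\Pi$ for $T=\emptyset$, and by Step 2 its absolute value is always at most $e_{J,T}\,\E\Pi$. These terms therefore sum to at least
\[
\E\Pi\cdot\Big(\alpha\beta-\sum_{j=1}^{d-|J|}\Sigma_{J,j}\Big)\ge-2^{|J|-r}\alpha .
\]
Altogether $\Phi\ge-3\alpha4^{|J|}2^{-d}$, so $\cL(1_{A'\times B})\ge-3\Pr[A']4^{|J|}2^{-d}$. The sum over all pieces is at least $-3\cdot2^{-d}\sum_j(4/8)^j=-6\cdot2^{-d}$. Adding the remainder gives \eqref{eq:rect}.

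\medskip\noindent\emph{Step 5: from cones to rectangles.}
Let $\cC$ be as in (b), with SOC size $s$. By adding a constant to each $h_{\bs c}$, we may assume that $\theta'=\theta$. Consider the matrix $\bs c^{\bs a}(\bs\xi)-\theta$, with $\bs a$ regular and $\bs\xi$ balanced. By Lemma \ref{lem:fact}, it is a sum of $s+1$ nonnegative matrices $M_k$, each of rank at most three. Their entries are at most $132$.

Put $\tau=\theta/(6(s+1))$, and give the row space of $M_k$ the maximum norm. By a volume comparison, a maximal $\tau$-separated set of rows has at most $(1+264/\tau)^3$ members. Replace each row by a nearest member of this set. The resulting matrix $M_k'$ is a sum of that many nonnegative matrices of rank at most one.

The rows of $M_k-M_k'$ have norm at most $\tau$. Expand them in an Auerbach basis of the row space, that is, a basis of unit vectors whose coordinate functionals have norm one. This gives
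\[
(M_k-M'_k)(\bs a,\bs\xi)=\tau\sum_{l=1}^3u_l(\bs a)w_l(\bs\xi),\qquad|u_l|,|w_l|\le1 .
\]
Since $1+uw=\frac12(1+u)(1+w)+\frac12(1-u)(1-w)$, adding $3\tau$ to every entry turns $M_k-M_k'$ into a sum of six nonnegative matrices of rank at most one.

Summing over $k$ and using $3\tau(s+1)=\theta/2$, we write $F^*$ as a sum of $O((s+1)^4)$ nonnegative rank-one matrices with entries at most $132$. Each of them is its largest entry times an average of indicators of rectangles, as one sees by thresholding its two factors independently. By \eqref{eq:rect}, $\cL(F^*)\ge-O((s+1)^42^{-d})$. Comparing with \eqref{eq:neg} gives $s=2^{\Omega(d)}$. This proves (b) with $\gamma'=\gamma_0/3$. \qed
\end{proof}

\end{document}
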